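# Almost Equal Rewards for Maximal Information Propagation with Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A sponsor divides a fixed budget among the agents who hear of her through a network of invitations. An equal split discourages invitations. We determine how close to it she can come when rewards are nonnegative, the network size is unknown, and inviting all neighbours must be a dominant strategy. The answer is governed by the root $\gamma^*\approx0.227$ of $\gamma\,\Gamma(\frac{1-\gamma}{2})^2=\Gamma(1-\gamma)$.

For any fixed $\varepsilon>0$ and $c>1/\gamma^*\approx4.41$, we give a mechanism with strict incentives that, on every network with $n$ agents, pays all but $O(\log^c n)$ of them at least $1-\varepsilon$ times the equal share. For $c<1/\gamma^*$, no mechanism can guarantee even a constant fraction of the equal share to all but $\log^c n$ agents. If the sponsor has $d\ge2$ neighbours and must spend everything, the factor becomes $1-1/d-\varepsilon$, and $1-1/d$ cannot be exceeded. Finally, for resource allocation with free disposal, we show that any truthful, individually rational mechanism for a fixed number of agents can be run on an almost uniform sample of any large network, with incentives in expectation to invite.

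## 1 Introduction

Survey teams, retailers and welfare programmes often know only a few of the people they want to reach, and rely on those people to bring in the rest. With a fixed budget, each newcomer is one more claimant on it. The sponsor must therefore protect inviters against dilution. The usual protection is to favour agents who are close to the sponsor, which leaves most participants with almost nothing. Is this inequality necessary?

Rewards for referrals have been widely studied. Pickard et al. [13] described the recursive contract that won the DARPA network challenge. Emek et al. [5] and Lv and Moscibroda [9] studied referral trees in which the total payment grows with participation. Douceur and Moscibroda [4] introduced lottery trees, which share a fixed prize. The conflict between a strong incentive to solicit and a proportional share for *every* participant goes back to their work. Babichenko et al. [1] studied lotteries on forests whose members may hide edges, with the different aim of selecting an influential agent.

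Our starting point is the model of Shi et al. [11]. They observed that the equal split is not incentive compatible, and proposed layered mechanisms in its place. Chen and Li [2] obtained full propagation as an equilibrium of a lottery game on certain networks. Zheng et al. [14] gave a budgeted mechanism with approximate protection against false names. The dominant-strategy mechanisms in this line can be very unequal. On a path, the $k$-th agent receives an exponentially small share in the starter mechanism of [11], and a share of order $k^{-2}$ in [14] with unit capacities.

Shi et al. also asked for an extension to resource allocation. Li et al. [8] initiated auctions with invitations, and Zhang et al. [12] recently gave randomized ones with welfare guarantees. Fang et al. [7] transformed classical auctions into network auctions, with a welfare guarantee relative to the seller's own neighbours.

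We show that incentives force only polylogarithmically many agents to be substantially underpaid, and we find the exact exponent. With the budget normalized to 1, our contributions are the following.

- For fixed $\gamma<\gamma^*$ and $\varepsilon,\delta>0$, we give a mechanism with strict incentives under which the $j$-th poorest of $n$ agents receives at least $\frac{1-\varepsilon}{n}\min\{1,\Omega(j^\gamma/\log^{1+\delta}n)\}$, on every network (Theorem 1).
- For $\gamma>\gamma^*$, we show that every incentive compatible mechanism with nonnegative rewards pays the $j$-th poorest agent only $O(j^\gamma/(n\log n))$ on some arbitrarily large trees. Here $j$ may be as large as about $\log^{1/\gamma}n$ (Theorem 2).
- When the sponsor has $d\ge2$ neighbours, we spend the whole budget at the cost of the unavoidable factor $1-1/d$ (Theorem 3).
- Under free disposal, we turn any truthful, individually rational mechanism for $k$ agents into a network mechanism that is incentive compatible in expectation. On large networks, it is close to running the original on a uniform sample of the *whole* population (Theorem 4).

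Section 2 gives the model and Section 3 a starter mechanism. Section 4 presents the main scheme, and Section 5 proves that its exponent is optimal. Section 6 treats budget balance and resource allocation, and Section 7 concludes.

## 2 The Model

A *network* $G$ is a finite directed graph consisting of a sponsor $S$ and a set $V(G)$ of $n$ agents, all reachable from $S$. Agents are named by positive integers. An edge $(i,i')$ means that $i$ invites $i'$. Unlike [11], we allow cycles.

An agent $i$ can *withhold* any set of her outgoing edges. These edges are deleted, and the agents who are no longer reachable are discarded. We write $G'\le_i G$ if $G'$ arises in this way.

**Definition 1.** A *reward mechanism* assigns a reward $r_i(G)$ to every agent $i$ of every network $G$. It is *individually rational* (IR) if all rewards are nonnegative. It is *weakly budget balanced* (WBB) if $\sum_i r_i(G)\le1$ for all $G$, and *budget balanced* (BB) if equality always holds.

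**Definition 2.** A mechanism is *propagation incentive compatible* (PIC) if $r_i(G)\ge r_i(G')$ whenever $G'\le_iG$. It is *strongly* PIC (SPIC) if the inequality is strict whenever at least one edge is withheld.

Write $r_{(j)}(G)$ for the $j$-th smallest reward in $G$. Two simple obstacles show that some agents must be underpaid, and that some constant loss is inevitable.

**Proposition 1.** *Consider an IR, WBB and PIC mechanism.*

*(a) If $P_n$ is the path $S\to1\to\dots\to n$, then $\sum_{n\ge1}r_{(1)}(P_n)\le1$.*

*(b) Suppose some agent receives $\rho$ in a network $G_0$. For every $n\ge|V(G_0)|$, there is a network with $n$ agents and the same neighbours of $S$ in which $r_{(j)}\le(1-\rho)/(n-j)$ for all $j<n$.*

*Proof.* For (a), PIC gives $r_k(P_n)\ge r_k(P_k)$ for $k\le n$. Sum over $k$. For (b), attach a path of new agents to the agent who receives $\rho$. She still receives at least $\rho$, and at least $n-j$ other agents receive at least $r_{(j)}$. ∎

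We now define the constant that governs our results. For $0<\gamma<1$, put $\beta=2/(1+\gamma)$, so that $\beta\gamma<1<\beta$, and let

$$I(\gamma)=\int_0^\infty\big[(1+z^{-\beta})^\gamma-1\big]\,dz .$$

Integration by parts and the substitution $u=z^{-\beta}$ give

$$I(\gamma)=\gamma\int_0^\infty u^{-1/\beta}(1+u)^{\gamma-1}\,du=\gamma\,\mathrm B\Big(\frac{1-\gamma}2,\frac{1-\gamma}2\Big)=\frac{\gamma\,\Gamma(\frac{1-\gamma}2)^2}{\Gamma(1-\gamma)} .$$

The beta function decreases in its arguments, so $I$ increases continuously from $0$ to $\infty$. Let $\gamma^*$ be the unique solution of $I(\gamma)=1$.

## 3 A Starter Mechanism

We first identify some quantities that an agent cannot change, and use them to obtain strict incentives.

Agent $i$ *dominates* agent $t$ if every path from $S$ to $t$ contains $i$. These are the critical nodes of [8]. Let $D(i)$ be the set of agents dominated by $i$, including $i$ herself. Let

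$$o(i)=n-|D(i)|$$

be the number of agents who can be reached without $i$.

It is standard that the sets $D(i)$ are the subtrees of a tree rooted at $S$, the dominator tree. The *chain* of $i$ is the sequence $v_1,\dots,v_\ell=i$ of her dominators, from the top down. Her *branches* are the sets $D(v)$ for her children $v$ in this tree. They partition $D(i)\setminus\{i\}$.

An *option* of $i$ is a set obtained from $V(G)$ by removing some of her branches, possibly none. Let $\mathcal N_i(G)$ be the family of her options. Every option has more than $o(i)$ elements.

**Lemma 1.** *Let $G'\le_iG$. The chain $v_1,\dots,v_\ell$ of $i$ and the numbers $o(v_1),\dots,o(v_\ell)$ are the same in $G'$ as in $G$. Moreover, $\mathcal N_i(G')\subseteq\mathcal N_i(G)$.*

*Proof.* A simple path from $S$ to $i$ uses no edge leaving $i$, so the chain is unchanged. A path from $S$ that avoids a dominator of $i$ also avoids $i$. Hence the set of agents reachable without that dominator is unchanged.

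In particular, only agents in branches of $i$ can be discarded. Consider a branch $D(v)$ of $i$ in $G$. If $v$ is discarded, so is the whole branch. Suppose $v$ survives, and let $t\in D(v)$. A simple path from $S$ to $t$ in $G$ visits $i$ before $v$, so its part after $v$ survives. Thus all of $D(v)$ survives, and it is still dominated by $v$. It therefore lies within one branch of $i$ in $G'$.

So the discarded set, and every branch of $i$ in $G'$, is a union of branches of $i$ in $G$. This proves the inclusion. ∎

> **The Starter Mechanism**
>
> INPUT: a network $G$.
>
> For each agent $i$ with out-degree $e_i$, set
> $$s_i=\frac{e_i+1}{e_i+2}\cdot\frac1{(o(i)+1)(o(i)+2)} .$$
>
> OUTPUT: the rewards $s_i$.

**Proposition 2.** *The starter mechanism is IR, WBB and SPIC.*

*Proof.* Rewards are positive. Order the agents by distance from $S$. The $k$-th agent dominates none of her predecessors, so her reward is at most $1/(k(k+1))$. These bounds sum to at most 1. Withholding an edge lowers $e_i$ and leaves $o(i)$ unchanged. ∎

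## 4 A General Scheme

If the sponsor aims at the equal split, she must also pay every agent the share that the agent could secure by making the network smaller. On a path this costs $1+\frac12+\dots+\frac1n$.

We reduce this cost by underpaying agents in *conspicuous* positions, such as the end of a long path. Any one network has few such positions. We show that an agent who cuts off a large part of the network nevertheless usually lands in one of them.

### 4.1 The Almost Equal Division Scheme

Fix $0<\gamma<\gamma^*$ and $\delta>0$. Put

$$L(m)=(1+\ln m)^{1+\delta},\qquad C_0=\frac{1+1/\delta}{1-I(\gamma)} .$$

For an agent $i$ with chain $v_1,\dots,v_\ell$, write $o_0=0$ and $o_q=o(v_q)$. For an integer $m>o_\ell$ and a parameter $\kappa>0$, define her *weight* and her *share factor* by

$$w_i(m)=\big(1+(m-o_\ell-1)^\beta\big)\prod_{q=1}^{\ell}\Big(1+\Big(\frac{o_q-o_{q-1}}{m-o_q}\Big)^{\beta}\Big),\qquad \sigma_i(m)=\min\Big\{1,\frac{\kappa\,w_i(m)^\gamma}{L(m)}\Big\}.$$

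A small weight means that she would be conspicuous if she reduced the network to $m$ agents. By Lemma 1, withholding does not change the functions $w_i$ and $\sigma_i$.

> **Almost Equal Division Scheme**
>
> INPUT: a network $G$ and $\varepsilon\in(0,1)$.
>
> 1. Set $\kappa=\varepsilon/(2C_0)$ and compute the dominator tree.
> 2. For each agent $i$, set $\displaystyle b_i=\max_{N\in\mathcal N_i(G)}\frac{\sigma_i(|N|)}{|N|}$.
> 3. Set $r_i=(1-\varepsilon)\,b_i+\frac\varepsilon2\,s_i$.
>
> OUTPUT: the rewards $r_i$.

The scheme ignores names and needs no bound on $n$. The possible sizes of an agent's options are determined by subset sums of her branch sizes, which total less than $n$. So the scheme needs only polynomially many arithmetic operations, powers and logarithms.

**Example 1.** On a path, an agent with $y$ successors has $w_i(n)\ge1+y^\beta$. Her share factor is therefore 1 unless she is near the end. If the $k$-th agent withholds her invitation, her weight becomes $\prod_{y=1}^{k-1}(1+y^{-\beta})$, which is bounded because $\beta>1$. That option is worth $O(\kappa/(kL(k)))$, and these amounts sum to $O(\kappa)$.

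### 4.2 Properties of the Scheme

**Theorem 1.** *For $0<\gamma<\gamma^*$, $\delta>0$ and $\varepsilon\in(0,1)$, the scheme is IR, WBB and SPIC. On every network with $n$ agents, and for every $j\le n$,*

$$r_{(j)}\ \ge\ \frac{1-\varepsilon}{n}\,\min\Big\{1,\ \frac{\kappa\,j^{\gamma}}{(1+\ln n)^{1+\delta}}\Big\}.$$

The proof uses three lemmas. The first says that few agents are conspicuous.

**Lemma 2.** *In every network, $\sum_i1/w_i(n)\le1$. Hence, for every $x>0$, fewer than $x$ agents have $w_i(n)<x$.*

*Proof.* Split $V(G)$ into the sets $D(v)$ for the children $v$ of $S$ in the dominator tree. Recursively split each $D(v)$ into $\{v\}$ and the branches of $v$.

Start with mass 1 on $V(G)$. When a set of size $z$ splits into parts of sizes $z_1,\dots,z_p$, pass to part $q$ the fraction

$$\frac{z_q^\beta}{z_q^\beta+(z-z_q)^\beta}\ \le\ \frac{z_q^\beta}{z_1^\beta+\dots+z_p^\beta}$$

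of its mass. The inequality holds because $\beta>1$, and it shows that no mass is created. The mass that reaches $\{i\}$ is exactly $1/w_i(n)$. ∎

The next lemma is where $\gamma^*$ enters.

**Lemma 3.** *Let $0=o_0\le o_1\le\dots\le o_p$. For $x>0$, define*

$$F(x)=\prod_{q\ge1:\ o_q<x}\Big(1+\Big(\frac{o_q-o_{q-1}}{x-o_q}\Big)^\beta\Big)^\gamma .$$

*Let $C=1/(1-I(\gamma))$. Then $\int_0^\infty gF\le C\int_0^\infty g$ for every nonincreasing $g:(0,\infty)\to[0,\infty)$.*

*Proof.* The superlevel sets of $g$ are intervals starting at 0. So, for a given $F$, the claim is equivalent to $\int_0^XF\le CX$ for all $X>0$.

We use induction on $p$. For $p=0$ we have $F=1$. For $p\ge1$, let $\tilde F$ be the function belonging to the shorter sequence $0,o_2-o_1,\dots,o_p-o_1$. Then $F=1$ on $(0,o_1]$, which settles $X\le o_1$. For $y>0$,

$$F(o_1+y)=(1+g_1(y))\,\tilde F(y),\qquad g_1(y)=\big(1+(o_1/y)^\beta\big)^\gamma-1 .$$

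The function $g_1$ is nonincreasing and has integral $o_1I(\gamma)$. For $X>o_1$, the induction hypothesis gives

$$\int_0^XF\ \le\ o_1+\int_0^{X-o_1}\tilde F+\int_0^\infty g_1\tilde F\ \le\ o_1+C(X-o_1)+Co_1I(\gamma)=CX .\qquad∎$$

We can now bound the total cost of protecting all agents against dilution.

**Lemma 4.** *Let $\kappa>0$. Choose any option $N_i\in\mathcal N_i(G)$ for each agent $i$, and put $m_i=|N_i|$. Then*

$$\sum_i\sigma_i(m_i)\Big(\frac1{m_i}-\frac1n\Big)\le\kappa C_0 .$$

*Proof.* Exactly $n-m_i$ agents lie outside $N_i$, so the left side equals

$$\frac1n\sum_{t\in V(G)}\ \sum_{i:\ t\notin N_i}\frac{\sigma_i(m_i)}{m_i}.$$

It suffices to bound each inner sum by $\kappa C_0$. Fix $t$, with chain $v_1,\dots,v_p$. Let $F$ be the function of Lemma 3 for $o_q=o(v_q)$. Let $g(x)=1$ for $x<1$ and $g(x)=1/(xL(x))$ for $x\ge1$. This function is nonincreasing and has integral $1+1/\delta$.

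Suppose $t\notin N_i$. Then $i=v_\ell$ for some $\ell<p$, and $N_i$ omits the whole branch $D(v_{\ell+1})$. Hence

$$o_\ell<m_i\le o_{\ell+1}.$$

Put $y=m_i-o_\ell\ge1$. Since $\beta>1$ and $\beta\gamma<1$,

$$w_i(m_i)^\gamma=\big(1+(y-1)^\beta\big)^\gamma F(m_i)\le y^{\beta\gamma}F(m_i)\le yF(m_i).$$

Both $F$ and $g$ are nonincreasing on $(o_\ell,m_i]$, an interval of length $y$. Therefore

$$\frac{\sigma_i(m_i)}{m_i}\le\kappa\,y\,g(m_i)F(m_i)\le\kappa\int_{o_\ell}^{m_i}gF .$$

These intervals are disjoint for different $\ell$. By Lemma 3, the inner sum is at most $\kappa\int_0^\infty gF\le\kappa C_0$. ∎

*Proof of Theorem 1.* IR is immediate. By Lemma 1, withholding cannot increase $b_i$. It strictly decreases $s_i$, so the scheme is SPIC.

For WBB, let $N_i$ attain the maximum defining $b_i$, and put $m_i=|N_i|$. As $\sigma_i\le1$,

$$b_i\le\frac1n+\sigma_i(m_i)\Big(\frac1{m_i}-\frac1n\Big).$$

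Lemma 4 gives $\sum_ib_i\le1+\varepsilon/2$. The total reward is thus at most $(1-\varepsilon)(1+\varepsilon/2)+\varepsilon/2\le1$.

Finally, $V(G)$ is an option, so $r_i\ge(1-\varepsilon)\sigma_i(n)/n$. By Lemma 2, fewer than $j$ agents have $w_i(n)<j$. This gives the bound on $r_{(j)}$. ∎

## 5 Optimality of the Scheme

The scheme uses little more than the sizes of dominated sets. One might hope to do better by inspecting the whole graph, or the names of the agents. We show that this cannot improve the exponent.

**Theorem 2.** *Let $\gamma^*<\gamma<1$ and $d\ge1$. There are constants $C$ and $M_0$ with the following property. Take any IR, WBB and PIC mechanism, and integers $M\ge M_0$ and $1\le j\le(\ln M)^{1/\gamma}$. Then there is a tree with $n\in[\sqrt M,M]$ agents in which*

$$r_{(j)}\le\frac{C\,j^\gamma}{n\ln M}.$$

*In this tree the sponsor has $d$ neighbours, and each agent invites at most two others.*

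We build a random tree along a long path. The side arms of the path are decoys, which look just like the path after an agent has cut it. The mechanism cannot tell which leaf did the cutting, and it cannot underpay all the candidates.

### 5.1 The Construction

Keep $\beta=2/(1+\gamma)$. Now $I(\gamma)>1$, so we can fix an integer $R\ge2$ with

$$\int_{1/R}^R(1+z^{-\beta})^\gamma\,dz>R+1. \tag{1}$$

For an integer $Q\ge2$, let $\nu$ be the probability distribution on the integers in $[Q^2,Q^3]$ with $\nu(y)$ proportional to $y^{-2}$. Let $\Omega$ be the set of integer pairs $(x,y)\in[Q^2,Q^3]^2$ with $1/R\le x/y\le R$. Define

$$\omega(x,y)=1+(y/x)^\beta,\qquad Z=\sum_{(x,y)\in\Omega}\nu(y)\,\omega(x,y)^\gamma,\qquad \mu=(R+1)\sum_y\nu(y)\,y,\qquad\lambda=\mu+Q .$$

**Lemma 5.** *If $Q$ is large enough, then $Z>\lambda$.*

*Proof.* Let $c_y=\frac1y\sum_{x:(x,y)\in\Omega}\omega(x,y)^\gamma$. Then $Z/\mu$ is the average of $c_y/(R+1)$, with weights proportional to $1/y$.

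For $RQ^2\le y\le Q^3/R$, the number $c_y$ is a Riemann sum for the integral in (1), with mesh at most $Q^{-2}$. The other values of $y$ carry a fraction $O(\ln R/\ln Q)$ of the weight. So $\liminf_{Q\to\infty}Z/\mu>1$. Since $\mu\ge2Q^2$, we also have $\lambda/\mu\to1$. ∎

Fix such a $Q$, and define a probability distribution on $\Omega$ by $P(x,y)=\nu(y)\,\omega(x,y)^\gamma/Z$.

We define two kinds of random rooted trees, by induction on a level $h$. All trees are unordered, and all copies used below are independent.

- A *block* has a leaf called its exit. It also has some *marked* nodes, each with a weight $W$, on the path from its root to its exit.
- A *stub* has one distinguished leaf, its *point*, with a weight $W$.

To put trees *in series*, let the exit of each invite the root of the next. At level 0, a block is a single marked node, a stub is a single node, and all weights are 1. At level $h\ge1$, an *arm of length $y$* consists of $y-1$ blocks followed by one stub, all of level $h-1$, in series.

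**Block of level $h$.** Draw $y$ from $\nu$. A new root invites two subtrees. One is a side arm of length $y$, whose marks are ignored. The other is a series of $Ry$ blocks of level $h-1$, whose last exit is the new exit. The $x$-th block of this series keeps its marks if $(x,y)\in\Omega$, and their weights are multiplied by $\omega(x,y)$. No other nodes are marked.

**Stub of level $h$.** Draw $(x,y)$ from $P$. A new root invites a main arm of length $x$ and a side arm of length $y$. The point is that of the stub at the end of the main arm, and its weight is multiplied by $\omega(x,y)$.

For a marked node $v$ of a block $T$, let $T_v$ be the tree left when $v$ invites nobody. Part (a) below is a change of measure of the kind familiar from branching processes [10].

**Lemma 6.** *The following hold at each level $h$.*

*(a) For every nonnegative function $\varphi$ of a rooted tree, a node and a weight,*
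$$\mathbb E_{\rm block}\sum_{v\text{ marked}}W(v)^\gamma\,\varphi(T_v,v,W(v))=Z^h\,\mathbb E_{\rm stub}\,\varphi(T,\text{point},W).$$

*(b) A stub can be generated by first drawing its tree together with a set of weighted candidate leaves, and then choosing the point among the candidates. A candidate of weight $W$ is chosen with probability $1/W$ and keeps that weight.*

*(c) The expected size of a block is at most $\lambda^h$. Every block and every stub has at most $U=(1+(R+1)Q^3)^h$ nodes.*

*Proof.* All three claims are clear at level 0, and we use induction.

(a) Cutting at a marked node in the $x$-th block of the series leaves the root, the side arm of length $y$, $x-1$ whole blocks, and one cut block. Condition on everything except that block, and apply the induction hypothesis to it. This replaces it by a stub and gives a factor $Z^{h-1}$. The pair $(x,y)$ contributes the factor $\nu(y)\,\omega(x,y)^\gamma=ZP(x,y)$. Now sum over $(x,y)\in\Omega$.

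(b) Since $\beta\gamma=2-\beta$, the probability $P(x,y)$ is proportional to

$$\frac{(x^\beta+y^\beta)^\gamma}{x^2y^2}\cdot x^\beta .$$

The first factor and the set $\Omega$ are symmetric in $x$ and $y$. Hence

$$\frac{P(x,y)}{P(x,y)+P(y,x)}=\frac{x^\beta}{x^\beta+y^\beta}=\frac1{\omega(x,y)} .$$

So we may draw the two lengths from the symmetric law $\frac12(P(x,y)+P(y,x))$, build both arms, and only afterwards declare the arm of length $x$ to be the main one with probability $1/\omega(x,y)$. By induction, the choice of a point inside each arm can be postponed too. The candidates are those of the two arms, and their probabilities multiply as claimed.

(c) The bound $U$ is immediate by induction. Let $\alpha_h$ and $\tau_h$ be the expected sizes of a block and a stub. Then

$$\alpha_h=1+(\mu-1)\alpha_{h-1}+\tau_{h-1},\qquad \tau_h\le1+(2Q^3-2)\alpha_{h-1}+2\tau_{h-1}.$$

Since $\lambda=\mu+Q\ge2Q^2+2$, induction gives $\alpha_h\le\lambda^h$ and $\tau_h\le Q\lambda^h$. ∎

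### 5.2 Proof of the Lower Bound

*Proof of Theorem 2.* Constants below depend only on $\gamma$ and $d$.

**Choosing the level.** For a stub of level $h$, the variable $\ln W$ is a sum of $h$ independent copies of $\ln\omega(x,y)$, with $(x,y)$ drawn from $P$. Let $H>0$ be their mean. By Lemma 5, we can fix $\zeta\in(0,H)$ with $e^{2\gamma\zeta}\le Z/\lambda$. By the law of large numbers, there is an $h_0$ such that

$$\Pr\big[e^{h(H-\zeta)}\le W\le e^{h(H+\zeta)}\big]\ge\tfrac34\qquad\text{for all }h\ge h_0. \tag{2}$$

Take the least $h\ge h_0$ with $e^{h(H-\zeta)}\ge4j$. Then $e^{h(H-\zeta)}\le C_1j$ for a constant $C_1$. So $U$ is at most a fixed power of $\ln M$, and $U\le M^{1/8}$ for large $M$.

**The network.** Start with a tree on $\lceil\sqrt M\rceil$ agents, consisting of the sponsor's $d$ neighbours and a path below one of them. To the end of that path attach $J=\lfloor M/(2U)\rfloor$ independent blocks of level $h$ in series. The resulting tree $G$ has at most $M$ agents. Name them by a uniformly random injection into $\{1,\dots,M\}$.

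Consider all trees of the kind described in the theorem, with names in $\{1,\dots,M\}$. Let $\theta$ be the minimum of $n\,r_{(j)}$ over this finite class. We must show that $\theta\le Cj^\gamma/\ln M$.

Call an agent of such a tree *poor* if she receives less than $\theta/n$. Each tree in the class has fewer than $j$ poor agents. For a marked node $v$ of $G$, let $G_v$ be the network in which $v$ invites nobody. It belongs to the class. Call $v$ *good* if she is not poor in $G_v$. By PIC,

$$r_v(G)\ge\theta/|V(G_v)|\qquad\text{for every good }v. \tag{3}$$

**Counting good nodes.** Fix $q\le J$, and condition on the shapes of the first $q-1$ blocks. Consider the network in which these blocks are followed by a stub, with uniformly random names.

The set of poor agents is determined by this named network. In the procedure of Lemma 6(b), it is therefore fixed before the point is chosen. Hence

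$$\Pr\big[\text{the point is poor and }W\ge e^{h(H-\zeta)}\big]\le j\,e^{-h(H-\zeta)}\le\tfrac14 .$$

By (2), with probability at least $1/2$ the point is not poor and $W\le e^{h(H+\zeta)}$.

The names in each $G_v$ are also uniformly random. Apply Lemma 6(a), taking $\varphi$ to be $W^{-\gamma}$ times the probability, over the names, that the given node is not poor. The conditional expected number of good nodes in block $q$ is then at least

$$\tfrac12Z^he^{-\gamma h(H+\zeta)}\ \ge\ \tfrac12\lambda^he^{-\gamma h(H-\zeta)}\ \ge\ \frac{\lambda^h}{2(C_1j)^\gamma}. \tag{4}$$

**Adding the rewards.** Let $Y_q$ be the total size of the first $q-1$ blocks, so $\mathbb EY_q\le(q-1)\lambda^h$. Every marked node $v$ in block $q$ has $|V(G_v)|\le3\sqrt M+Y_q$. By IR, WBB, (3), (4) and Jensen's inequality,

$$1\ \ge\ \frac{\theta}{2(C_1j)^\gamma}\sum_{q=1}^{J}\frac{\lambda^h}{3\sqrt M+(q-1)\lambda^h}\ \ge\ \frac{\theta}{2(C_1j)^\gamma}\,\ln\Big(1+\frac{J\lambda^h}{3\sqrt M}\Big).$$

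For large $M$ we have $J\ge M^{7/8}/4$, so the logarithm is at least $\frac14\ln M$. Thus $\theta\le8(C_1j)^\gamma/\ln M$. ∎

Together, the two theorems determine the exponent of the number of agents who must be underpaid.

**Corollary 1.** *(a) For $c>1/\gamma^*$ and $\varepsilon\in(0,1)$, there is an IR, WBB and SPIC mechanism that, on every network, pays at least $(1-\varepsilon)/n$ to all but $O((1+\ln n)^c)$ agents.*

*(b) For $0<c<1/\gamma^*$, every IR, WBB and PIC mechanism has a sequence of trees with $n\to\infty$ in which at least $(\ln n)^c$ agents receive $o(1/n)$.*

*Proof.* For (a), apply Theorem 1 with $\gamma<\gamma^*$ and $\delta>0$ such that $(1+\delta)/\gamma\le c$. For (b), apply Theorem 2 with $\gamma^*<\gamma<\min\{1,1/c\}$ and $j=\lceil(\ln M)^c\rceil$. ∎

## 6 Practical Issues

### 6.1 Spending the Whole Budget

Shi et al. [11] emphasize applications in which nothing may be left over. Like them, we assume here that the sponsor has $d\ge2$ neighbours.

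When these neighbours invite nobody, BB gives one of them at least $1/d$. By Proposition 1(b), no IR, BB and PIC mechanism can then guarantee all but $o(n)$ agents a constant fraction of the equal share larger than $1-1/d$.

To approach this bound, we give each remainder to an agent who cannot influence it, an idea used by Faltings [6].

> **Budget Balanced Scheme**
>
> INPUT: a network $G$ in which the sponsor has $d\ge2$ neighbours.
>
> 1. For each neighbour $a$ of $S$, let $G_a$ be the network in which $a$ withholds all her edges.
> 2. Account $a$ runs the almost equal division scheme on $G_a$ with budget 1. It adds the unspent amount to the reward of $a$, and pays nothing to agents outside $G_a$.
>
> OUTPUT: each agent's average payment over the $d$ accounts.

**Theorem 3.** *Take the parameters of Theorem 1. On networks where the sponsor has $d\ge2$ neighbours, this scheme is IR, BB and SPIC, and for every $j\le n$,*

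$$r_{(j)}\ \ge\ \frac{1-1/d-2\varepsilon}{n}\,\min\Big\{1,\ \frac{\kappa(\varepsilon j)^\gamma}{(1+\ln n)^{1+\delta}}\Big\}.$$

*Proof.* IR and BB follow from Theorem 1. A shortest path to an agent $i$ contains exactly one neighbour of $S$. So $i$ belongs to $G_a$ for at least $d-1$ neighbours $a\ne i$.

Suppose $i$ withholds a nonempty set of edges. If $a=i$ or $i\notin V(G_a)$, then $G_a$ is unchanged. Otherwise $G_a$ undergoes the same withholding, and account $a$ pays $i$ strictly less. The second case occurs at least once, which proves SPIC.

Now consider the $j$ poorest agents. There are at least $(d-1)j$ pairs $(i,a)$ in which $i$ is one of them and $i\in V(G_a)$. By Lemma 2, in all but at most $d\varepsilon j$ of these pairs, $i$ has weight at least $\varepsilon j$ in $G_a$. Since $G_a$ has at most $n$ agents, account $a$ then pays her at least

$$\frac{1-\varepsilon}{n}\min\{1,\kappa(\varepsilon j)^\gamma/L(n)\}.$$

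The average reward of the $j$ poorest agents is therefore at least $1-1/d-\varepsilon$ times this amount, and so is $r_{(j)}$. ∎

The proof of Theorem 2 uses only networks with the given $d$, so $\gamma^*$ is optimal here too.

### 6.2 Competition for Resources

We now turn to the extension to resource allocation proposed in [11].

Each agent has a private type and receives an individual outcome, such as a bundle and a payment. Her utility depends only on her own type and outcome, and she maximizes its expectation, which we assume is finite. There is a null outcome of utility 0. We assume *free disposal*: a feasible profile of outcomes stays feasible if some of them are replaced by the null outcome.

Let $\mathcal A$ be a classical mechanism, possibly randomized, that can be run on any set of $k$ agents. We assume that it is truthful and individually rational in expectation, whatever the others report.

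Our *benchmark* is a sponsor who already knows all $n$ agents. She draws $k$ of them uniformly, runs $\mathcal A$ on them, and gives everybody else the null outcome.

**Theorem 4.** *For every $c>1/\gamma^*$ there is a constant $C$ with the following property. For every such $\mathcal A$ and every $\varepsilon\in(0,1)$, there is a feasible network mechanism in which reporting truthfully and inviting all neighbours is a dominant strategy in expectation and gives nonnegative expected utility. On every network with $n\ge k$ agents, with $K=C\big(k^2(1+\ln n)/\varepsilon\big)^c$:*

*(a) all but at most $K$ agents obtain at least $1-\varepsilon$ times their expected utility in the benchmark;*

*(b) the outcome is within total variation distance $2\varepsilon+kK/n$ of the benchmark.*

*Proof.* Choose $\gamma<\gamma^*$ and $\delta>0$ with $(1+\delta)/\gamma\le c$. Define the share factors with $\kappa=\varepsilon/(k^2C_0)$, and put $C=C_0^{1/\gamma}$.

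Call an option $N$ of agent $i$ *eligible* if $|N|\ge k$ and $\sigma_i(|N|)=1$. When $n\ge k$, Lemma 2 shows that $V(G)$ is eligible for all but at most $(L(n)/\kappa)^{1/\gamma}\le K$ agents.

**The mechanism.** An eligible option $N$ stands for the following offer to $i$. For each $k$-set $A$ with $i\in A\subseteq N$, she receives her outcome from running $\mathcal A$ on $A$ with probability $(1-\varepsilon)/\binom{|N|}k$. Otherwise she receives the null outcome.

For each $i$, select an eligible option $N_i$ that maximizes her expected utility according to the reports, and put $m_i=|N_i|$. Let $x_i(A)$ be the probability that this offer assigns to $A$. If she has no eligible option, put $x_i\equiv0$ and $N_i=V(G)$. Lemma 4 gives

$$k^2\sum_i\Big(\frac1{m_i}-\frac1n\Big)\le\varepsilon. \tag{5}$$

Draw the set $A$ with probability $x(A)=\max_{i\in A}x_i(A)$, and draw no set with the remaining probability. Run $\mathcal A$ on $A$, and draw $\xi$ uniformly from $(0,x(A)]$. An agent $i\in A$ receives her outcome if $\xi\le x_i(A)$. Everybody else receives the null outcome. Thus each agent gets exactly her selected offer.

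**Feasibility.** We must check that $\sum_Ax(A)\le1$. This is trivial if $n<k$. Otherwise,

$$\frac{x(A)}{1-\varepsilon}\le\binom nk^{-1}+\sum_{i:\ i\in A\subseteq N_i}\left[\binom{m_i}k^{-1}-\binom nk^{-1}\right].$$

Summed over $A$, the terms of agent $i$ contribute

$$\frac k{m_i}\left[1-\binom{m_i}k\Big/\binom nk\right]\le\frac k{m_i}\cdot\frac{k(n-m_i)}n=k^2\Big(\frac1{m_i}-\frac1n\Big).$$

Here we used the union bound for the event that a uniform $k$-set is not contained in $N_i$. By (5), $\sum_Ax(A)\le(1-\varepsilon)(1+\varepsilon)\le1$.

**Incentives.** An agent's eligible options do not depend on her reported type. By Lemma 1, withholding can only remove options. Within any fixed offer, truthful reporting is optimal and gives nonnegative utility, by the assumptions on $\mathcal A$. A truthful agent who invites everybody receives the best of her offers, so no deviation helps her. The offer $V(G)$ is worth $1-\varepsilon$ times her benchmark utility, which proves (a).

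**Distance.** Call a $k$-set $A$ *clean* if, for every $i\in A$, the option $V(G)$ is eligible and $A\subseteq N_i$. A uniform $k$-set contains two given agents with probability at most $k^2/n^2$. By (5), it fails to be clean with probability at most

$$\frac{kK}n+\sum_i(n-m_i)\frac{k^2}{n^2}\le\frac{kK}n+\varepsilon .$$

Each clean set is drawn, with all its members receiving their outcomes, with probability at least $(1-\varepsilon)/\binom nk$. So the mechanism and the benchmark can be coupled to agree with probability at least $1-2\varepsilon-kK/n$. This proves (b). ∎

**Example 2.** Let $\mathcal A$ be the second-price auction. Fix $\alpha>0$, and take $k$ large enough that a uniform sample contains two of the top $\alpha n$ bidders with probability at least $1-\varepsilon$. On every sufficiently large network, including a path, the item then sells for at least the $\lceil\alpha n\rceil$-th highest value with probability at least $1-4\varepsilon$. The seller never pays anybody.

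The reduction adds no transfers. It therefore also applies to mechanisms without money, such as that of Cole et al. [3].

## 7 Conclusions

A fixed budget can make full propagation a dominant strategy and still be divided almost equally. The number of agents who must be substantially underpaid is polylogarithmic, with critical exponent $1/\gamma^*\approx4.41$. The inequality behind this result also lets classical mechanisms draw their participants almost uniformly from a large unknown network.

Some limitations remain. Our guarantees are asymptotic, and the constant in Corollary 1(a) is very large for small $\varepsilon$. We do not determine what happens exactly at the critical exponent. The reduction in Theorem 4 gives only weak incentives to invite, and we do not claim that it runs in polynomial time. Finally, as in [11], identities are assumed to be genuine and deviations unilateral.
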